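# Bayesian Forgetting without Influence Functions: Exact Posterior Draws in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian forgetting algorithms remove a record by subtracting its influence function from a variational parameter or from posterior samples. For a model with $d$ parameters this takes a dense matrix–vector product, at a cost of order $d^2$. This paper shows that variational inference must pay this cost and that sampling need not. For Bayesian linear models, we process an adaptive stream of deletions and insertions without the retained data. After each request we return a fresh, exact draw from the retrained posterior, in expected amortized time $O(d^{1.58})$. The constant depends on the residuals and leverage of the requested records, but not on the sample size or the condition number. If only each draw separately must be certified, time $O(d^{1.38})$ suffices. We also prove lower bounds that use no complexity conjecture. Exact variational forgetting needs $\Omega(d^2)$ arithmetic operations. In finite precision, under a restriction on memory addressing that our algorithms satisfy, variational forgetting costs $\Omega(d^2)$ even at constant accuracy, and fresh draws cost $\Omega(d^{3/2})$. Our exponents are optimal in that model if the matrix multiplication exponent is 2.

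## 1 Introduction

A data controller who receives a deletion request should afterwards hold the model that it would have learned without the record. Fu et al. [1] posed this problem for Bayesian inference. They treated variational inference and Markov chain Monte Carlo (MCMC) in one framework, and certified their MCMC algorithm under the assumption that the posteriors are Gaussian. For a linear model with posterior $\mathcal N(\mu,H^{-1})$, both of their algorithms remove a record $(x,y)$ by subtracting its influence function
$$\mathcal I(x,y)=H^{-1}x\,(y-x^\top\mu)$$
from the mean or from the samples.

However, a shift leaves the covariance of the samples unchanged, so their certificate is not exact. The shift also costs order $d^2$ even when $H^{-1}$ is stored, which is as much as the classical exact update of the whole posterior. The question is whether a posterior sample can forget at a lower cost than the posterior's parameters.

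In this paper, we show that it can, and with no error. A draw from the new posterior can be written as a short linear combination of centered draws from an old one. The coefficients can be found without computing $H^{-1}x$, or even the scalar $x^\top H^{-1}x$. We obtain three results, in which $\omega<2.373$ is the matrix multiplication exponent and $\gamma>0$ is arbitrary.

- **Perfect forgetting** (Theorem 5.1). In amortized time $O(d^{1.58})$, the whole sequence of outputs has exactly the law obtained by retraining after every request. Requests may depend on earlier outputs. The time is $O(d^{3/2+\gamma})$ if $\omega=2$.
- **Marginal forgetting** (Theorem 5.2). For requests fixed in advance, each output can be certified to any inverse-polynomial accuracy in amortized time $O(d^{\omega-1+\gamma})$. Up to $d^\gamma$, this is the cost of retraining only once every $d$ requests.
- **Lower bounds** (Theorems 6.1 and 6.2). In the models of Section 6, variational forgetting costs $\Omega(d^2)$ and perfect forgetting costs $\Omega(d^{3/2})$. The three tasks therefore have three different polynomial complexities.

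Section 2 discusses earlier work and Section 3 fixes the model. Section 4 defines the guarantees and develops two tools. Sections 5 and 6 give the algorithms and the lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Works

**Forgetting.** Guo et al. [2] certify removal through influence functions. Nguyen et al. [3] and Fu et al. [1, 4] develop Bayesian forgetting methods. Gupta et al. [5] show that deletion guarantees can fail when requests depend on published models. Quan et al. [6] obtain exact forgetting for Gaussian posteriors by maintaining sufficient statistics, at a cost at least quadratic in $d$.

**Dynamic regression and sampling.** Jiang et al. [7] maintain low-accuracy least squares solutions under insertions in nearly linear amortized time. They also prove $d^{2-o(1)}$ lower bounds for high accuracy and for fully dynamic streams, conditional on the online matrix–vector conjecture. Sankowski [8] batches low-rank updates by fast matrix multiplication, a device that we use. His method handles deletions in subquadratic time when the records come from a list of $O(d)$ vectors known in advance. It does not cover dense vectors supplied with the request. Lee et al. [9] sample online with a cost polylogarithmic in the sample size but polynomial in the inverse accuracy. Kuzborskij et al. [10] accelerate Thompson sampling by sketching, which changes the sampled law. To our knowledge, no subquadratic exact sampler was known for a general dense Gaussian posterior, even under insertions alone.

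**Gaussian simulation.** Unit-norm combinations of Gaussian fields that satisfy linear constraints are the *random mixing* method of Bárdossy and Hörning [11]. Lemma 4.1 is a quantitative form of that idea. The chain in Section 4.3 is a matrix splitting sampler in the sense of [12]. We also use Andrews' square-root update [13] and the composition method for making an approximate sampler exact [14]. Our contributions are the reduction of deletion to mixing, the exact recycling of used draws, the multilevel scheme, and the resulting complexity bounds.

**Lower bounds.** Our arguments follow the parameter counting of Winograd [15] and the asymmetric communication approach of Miltersen et al. [16].

## 3 Preliminaries

**Bayesian linear model.** The parameter $\theta\in\mathbb R^d$ has a Gaussian prior, and a record $(x,y)$ has likelihood $\mathcal N(y;x^\top\theta,1)$. This covers Gaussian processes with $d$ features and Bayesian last layers of regression networks. Request $t$ is a triple $(x_t,y_t,s_t)$, where $s_t=-1$ for a deletion and $s_t=1$ for an insertion. The retrained posterior is $\pi_t=\mathcal N(\mu_t,H_t^{-1})$, where
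$$H_t=H_{t-1}+s_tx_tx_t^\top\succ0,\qquad H_t\mu_t=H_{t-1}\mu_{t-1}+s_ty_tx_t .$$
An algorithm is initialized from $\pi_0$ and afterwards sees only the requests.

**Variational inference.** The optimal mean-field Gaussian approximation of $\pi_t$ has mean $\mu_t$ and variances $1/(H_t)_{ii}$.

**Cost.** We count arithmetic operations, square roots, exponentials, logarithms, comparisons and scalar Gaussian draws. Section 5.3 treats finite precision. The letter $C$ denotes sufficiently large absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

Let $\mathrm{MM}(k,l,m)$ be the cost of multiplying a $k\times l$ matrix by an $l\times m$ matrix. Write $\mathrm{MM}(d^a,d^b,d^c)=d^{\omega(a,b,c)+o(1)}$; this exponent is symmetric in its arguments. Inversion and Cholesky factorization of positive definite $m\times m$ matrices cost $m^{\omega+o(1)}$. Define
$$\rho=\inf_{0<a\le1/2}\ \max\{\omega(1,a,a),\ \omega(1,1,a)-a\}.$$
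Le Gall and Urrutia [17] prove $\omega(1,1,0.45)\le2.024801$ and $\omega(1,1,2)\le3.251640$. Splitting into blocks gives $\omega(1,0.45,0.45)\le0.1+0.45\,\omega(1,1,2)<1.57$. Hence $\rho<1.58$. If $\omega=2$, then $\rho=3/2$.

**Gaussian matrices.** A standard Gaussian $k\times m$ matrix has norm at most $\sqrt m+\sqrt k+u$ with probability at least $1-e^{-u^2/2}$. For $m\ge k$, its least singular value is at least $\sqrt m-\sqrt k-u$ with the same probability bound [18].

## 4 Forgetting by Mixing

### 4.1 Two Notions of Knowledge Removal

Fu et al. call a removal $\varepsilon$-certified if the KL divergence of the processed model from the retrained model is at most $\varepsilon$. For a sequence of samples, we distinguish two requirements.

**Definition 4.1.** An algorithm performs *perfect removal* if, conditionally on the first $t$ requests and all earlier outputs, its $t$-th output has law $\pi_t$. Requests may be chosen adaptively. It performs *$\varepsilon$-marginal removal* if, for every fixed stream and every $t$, the law of its $t$-th output is within $\varepsilon$ of $\pi_t$ in total variation.

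Perfect removal is $0$-certified. Moreover, comparing outputs from before and after a deletion reveals no more than it would under retraining.

**Assumption 4.1** (regularity with horizon $h$). There are known $\kappa,R\ge1$ such that, whenever $t_0<t\le t_0+h$,
$$\sum_{t_0<i\le t,\ s_i=-1}x_ix_i^\top\preceq\kappa H_t,\qquad |y_t-x_t^\top\mu_{t_0}|\le R .$$

The first condition says that recently deleted records carry at most $\kappa$ times the remaining information in any direction. The second says that the requested records are not gross outliers. Neither restricts the condition number of $H_t$.

For example, take the prior $\mathcal N(0,I)$, independent features $\mathcal N(0,I/d)$, labels drawn from the model, and polynomially many requests in a fixed order. Then $H_t\succeq I$, and given the features each residual is a centered Gaussian with variance at most $1+\|x_t\|^2$. If no record is deleted twice, the assumption holds with high probability for $h=d$, $\kappa=O(1)$ and $R=O(\sqrt{\log d})$.

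### 4.2 Adding Observations by Mixing

Fix $H\succ0$ and $X\in\mathbb R^{k\times d}$. Put
$$H_+=H+X^\top X,\qquad P(a)=\mathcal N(H_+^{-1}X^\top a,\ H_+^{-1}).$$
Thus $P(a)$ is the posterior obtained from the prior $\mathcal N(0,H^{-1})$ after observing labels $a\in\mathbb R^k$ at the rows of $X$.

Let $Z\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,H^{-1})$ columns, and let $E\in\mathbb R^{k\times m}$ be an independent standard Gaussian matrix. Given $A=(a_1,\dots,a_q)\in\mathbb R^{k\times q}$ with $m\ge16(k+q)$, compute
$$Y=XZ+E,\qquad N=A^\top(YY^\top)^{-1}A .$$
Mixing *succeeds* if $\|N\|<1$. In that case it returns $ZU$, where
$$U=Y^\top(YY^\top)^{-1}A+OJ,\qquad J^\top J=I-N. \tag{1}$$
Here $O$ has $q$ orthonormal columns in $\ker Y$. It is obtained by projecting a fresh Gaussian matrix onto $\ker Y$ and orthonormalizing. This procedure never uses $H$.

**Lemma 4.1.** *Conditionally on $Y$ and on success, the columns of $ZU$ are independent with laws $P(a_1),\dots,P(a_q)$. Let $V=I+XH^{-1}X^\top$. With probability at least $1-e^{-m/32}$, we have $YY^\top\succeq mV/4$, and hence*
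$$\|N\|\le4\|V^{-1/2}A\|^2/m\le4\|A\|^2/m .$$

*Proof.* By Bayes' rule, $Z=H_+^{-1}X^\top Y+Z_0$, where $Z_0$ is independent of $Y$ and has independent $\mathcal N(0,H_+^{-1})$ columns. Equation (1) gives $YU=A$ and $U^\top U=I$. Hence $ZU=H_+^{-1}X^\top A+Z_0U$, and given $(Y,U)$ the columns of $Z_0U$ are independent $\mathcal N(0,H_+^{-1})$ vectors. Finally, $V^{-1/2}Y$ is standard Gaussian. Apply the singular value bound with $u=\sqrt m/4$. ∎

### 4.3 Removing Observations by Reflection

Mixing adds information, whereas a deletion must subtract it. We handle this by observing each deleted record a second time, with its label reflected about the current prediction.

Let $\mathcal N(\mu,H^{-1})$ be an earlier posterior. Let $X$, $y$ and the diagonal sign matrix $S$ describe the $k$ requests since then, and let $X_D$ contain the deleted rows. With $r=y-X\mu$, the current posterior is $\mathcal N(\mu+\nu,H'^{-1})$, where
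$$H'=H_+-2X_D^\top X_D,\qquad \nu=H'^{-1}X^\top Sr .$$
The *reflection chain* starts from $a_1=r$. At step $j$ it draws $\theta_j\sim P(a_j)$ and sets
$$(a_{j+1})_i=\begin{cases}r_i&\text{if row $i$ is inserted},\\ 2x_i^\top\theta_j-r_i+\sqrt2\,g_{ji}&\text{if row $i$ is deleted},\end{cases} \tag{2}$$
where the $g_{ji}$ are fresh standard Gaussians.

**Lemma 4.2.** *Suppose $X_D^\top X_D\preceq\kappa H'$ with $\kappa\ge1$. The matrix $B=I-H'^{1/2}H_+^{-1}H'^{1/2}$ has rank at most $k$ and satisfies $0\preceq B\preceq(1-\frac1{3\kappa})I$. There is a vector $e$, linear in $r$, with $\|e\|\le3\sqrt\kappa\|r\|$ such that*
$$H'^{1/2}(\theta_j-\nu)\sim\mathcal N(B^{j-1}e,\ I-B^{2j-1}). \tag{3}$$
*Each $a_j$ is Gaussian, with $\|\mathbb Ea_j\|\le11\kappa\|r\|$ and covariance at most $6\kappa I$.*

The proof is in Appendix A. By the two lemmas, one step of the chain needs only about $\kappa^2R^2k$ stored draws, however large $d$ is.

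## 5 Forgetting Algorithms

### 5.1 Perfect Forgetting

Independent outputs need unused draws, and generating all of these anew would dominate the cost. However, mixing inspects a stored matrix only in a few row directions and one column direction. We therefore resample just those directions.

Choose $a\in(0,1/2]$ that nearly attains $\rho$, and set
$$K=\lfloor d^a\rfloor,\qquad T=\lceil C\kappa\log(d\kappa R)\rceil,\qquad m=\lceil C\kappa^2R^2K\rceil,$$
$$\eta=d^{-4},\qquad\lambda=\sqrt{1-\eta},\qquad p_0=3d\eta .$$
Divide the stream into epochs of $K$ requests.

**State.** Store the posterior mean $\mu$ at the start of the epoch and a square matrix $F$ with $FF^\top=H^{-1}$. Initially, $F$ is any such factor times a uniformly random orthogonal matrix. Also store $KT$ independent *pools*. A pool is a standard Gaussian matrix $\hat G=\binom GE\in\mathbb R^{(d+K)\times m}$ together with $Z=FG$.

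**Request.** Append the record to the $k\le K$ pending rows $X$, and take one of two branches.

1. With probability $1-p_0$, run $T$ steps of the reflection chain with $r/\lambda$ in place of $r$, and output $\mu+\lambda\theta_T$. Each step mixes an unused pool, using the first $k$ rows of its $E$; denote its weight vector (1) by $w$. If mixing fails, draw from $P(a_j)$ directly in time $O(d^3)$. Let $Q$ be the law of this output.
2. With probability $p_0$, output a draw from $(\pi_t-(1-p_0)Q)/p_0$. The factor $\lambda$ ensures that this is a probability measure.

**End of an epoch.** Let $\Phi=[XF,\ I_K]$, let $\Pi$ be the orthogonal projector onto its row space, and let $J_0J_0^\top=(\Phi\Phi^\top)^{-1}$. Replace each pool by
$$\hat G'=(I-\Pi)\big(\hat G(I-ww^\top)+gw^\top\big)+\Phi^\top J_0\Xi, \tag{4}$$
where $g\in\mathbb R^{d+K}$ and $\Xi\in\mathbb R^{K\times m}$ are fresh standard Gaussians. For a pool that produced no weight vector, use any fixed unit vector $w$. Update $\mu$, $F$ and each $Z$ as in Appendix B, and erase the pending records.

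**Theorem 5.1.** *Fix $\gamma>0$, and suppose Assumption 4.1 holds with $h=\sqrt d$.*

1. *The algorithm performs perfect removal.*
2. *Its expected amortized cost per request is $O(\kappa^3R^2\log(2\kappa R)\,d^{\rho+\gamma})$.*
3. *At the end of every epoch, conditionally on all requests and outputs, its state has the law of a state freshly initialized from the current posterior.*

*Up to factors polynomial in $\kappa$ and $R$, initialization costs $O(d^{\omega+\gamma})$ and the memory is $O(d^2\log d)$.*

The proof is in Appendix B. By part 3, deleted records also leave the internal state within $\sqrt d$ requests.

**Remark 5.1.** Without deletions, $B=0$ and $e=0$. We may then take $T=1$, $\lambda=1$ and $p_0=0$. The outputs are exact for every stream, and $R$ affects only the running time. In particular, when residuals are bounded, the posterior draws of exact linear Thompson sampling cost $O(d^{1.58})$ amortized time per round.

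### 5.2 Marginal Forgetting

If the outputs need not be independent, stored draws can be reused. We keep a hierarchy of collections of draws. Small collections are rebuilt often, each from the next larger one.

**Theorem 5.2.** *Fix $\gamma>0$, and suppose Assumption 4.1 holds with $h=d$. For every $\varepsilon\in(0,1/2)$, there is an algorithm that performs $\varepsilon$-marginal removal at amortized cost*
$$d^{\omega-1+\gamma}\big(\kappa R\log(d/\varepsilon)\big)^{O_\gamma(1)} .$$

The construction and proof are in Appendix B. For small $\gamma$ the exponent is below $1.38$, and below $1.26$ with the recently announced bound $\omega\le9/4$ [19].

### 5.3 Finite-Precision Implementation

Neither algorithm depends on unbounded precision for its speed.

**Proposition 5.3.** *Suppose that $\kappa$, $R$, $1/\varepsilon$, the number of requests, and the norms of all $x_t,y_t,\mu_t,H_t,H_t^{-1}$ are $d^{O(1)}$. Then both algorithms can be run on numbers of $\mathrm{poly}(\kappa,\log d)$ bits, with memory addresses that do not depend on the data. The exponents of $d$ in their costs are unchanged. Under suitable couplings:*

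1. *With probability $1-\varepsilon$, all outputs of the first algorithm are within distance $\varepsilon$ of draws that have law $\pi_t$ given the past.*
2. *Each output of the second is, with probability $1-\varepsilon$, within distance $\varepsilon$ of a draw from $\pi_t$.*

The proof is in Appendix B.

## 6 Lower Bound Analysis

Both bounds in this section allow unlimited preprocessing and memory. Their proofs are in Appendix C. The first is in the arithmetic model of Theorem 5.1.

**Theorem 6.1.** *For every $n\ge2$ there is a distribution over initial posteriors and streams of $n$ deletions with the following properties. The streams satisfy Assumption 4.1 with $\kappa=1$, $R=2$ and any horizon. Every algorithm that outputs the exact variational mean almost surely spends at least $(d^2-d)/4$ operations on each request.*

The second bound concerns finite precision. Consider a window of $O(\sqrt d)$ consecutive requests. Give the memory at the start of the window to Alice, and give the requests to Bob. An algorithm has *light addressing* if they can simulate it on every such window, with Alice sending the bits that it reads from her memory and Bob sending only $o(d)$ bits.

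With data-independent addresses, as in Proposition 5.3, Bob sends nothing. The definition also allows $o(\sqrt d/\log d)$ data-dependent lookups per request, each of a whole row or column of a stored matrix of polynomial size.

**Theorem 6.2.** *There is an absolute constant $\varepsilon_0>0$ such that an algorithm with light addressing must read, in amortized expectation,*

1. *$\Omega(d^2)$ bits per request to output an $\varepsilon_0$-certified mean-field variational posterior;*
2. *$\Omega(d^{3/2})$ bits per request to meet guarantee 1 of Proposition 5.3 with $\varepsilon=1/d$.*

*The hard streams are nonadaptive and can have arbitrarily large polynomial length. Their posteriors have condition number at most $4$. With probability $1-o(1)$, they satisfy Assumption 4.1 with $\kappa=1$, $R=2$ and $h=\sqrt d$.*

**Remark 6.1.** The quadratic bounds also apply to computing the influence function. In the hard instances, the new mean can be recovered from it in $O(d)$ operations. Thus shifting a sample, as in [1], is polynomially more expensive than replacing it by an exact independent draw.

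## 7 Conclusion

Influence functions treat variational parameters and posterior samples alike, but the two have different costs of forgetting. For Gaussian posteriors on regular streams, with light addressing, the exponent is $2$ for variational inference. It lies between $1.5$ and $1.58$ for fresh draws, and is at most $\omega-1$ for individually certified draws.

The running times are asymptotic and use fast matrix multiplication; we make no empirical claim. Two problems remain open. One is whether the exponent $3/2$ can be reached without $\omega=2$. The other is whether similar savings exist for non-Gaussian posteriors, where unit-norm combinations of draws no longer preserve the law.

## A Proofs in Section 4

**Proof of Lemma 4.2.** We have $H'\preceq H_+\preceq3\kappa H'$, and $H_+-H'$ has rank at most $k$. This gives the claims about $B$.

By (2),
$$X^\top a_{j+1}=H'\nu+(H_+-H')\theta_j+\sqrt2X_D^\top g_j .$$
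Given $\theta_j$, the vector $\theta_{j+1}$ is therefore Gaussian with mean $\theta_j-H_+^{-1}H'(\theta_j-\nu)$ and covariance
$$H_+^{-1}+H_+^{-1}(H_+-H')H_+^{-1}=2H_+^{-1}-H_+^{-1}H'H_+^{-1}.$$
For $z_j=H'^{1/2}(\theta_j-\nu)$, this reads $z_{j+1}\sim\mathcal N(Bz_j,I-B^2)$. Also $z_1\sim\mathcal N(e,I-B)$, where $e=H'^{1/2}(H_+^{-1}X^\top r-\nu)$. Induction gives (3).

Since $X^\top X\preceq H_+\preceq3\kappa H'$, we have
$$\|H'^{1/2}\nu\|\le\sqrt{3\kappa}\,\|r\|,\qquad\|H'^{1/2}H_+^{-1}X^\top r\|\le\|H_+^{-1/2}X^\top r\|\le\|r\| .$$
Hence $\|e\|\le3\sqrt\kappa\|r\|$. Finally, $\|X_DH'^{-1/2}\|\le\sqrt\kappa$, so (2) and (3) give
$$\|\mathbb Ea_{j+1}\|\le\|r\|+2\sqrt\kappa\big(\sqrt{3\kappa}+3\sqrt\kappa\big)\|r\|\le11\kappa\|r\|$$
and $\operatorname{Cov}(a_{j+1})\preceq(4\kappa+2)I\preceq6\kappa I$. ∎

## B Proofs in Section 5

**Proof of Theorem 5.1.** We maintain the following invariant. At the start of an epoch, the matrices $\hat G$ are independent standard Gaussian matrices, jointly independent of the past requests, the past outputs and $F$.

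*Step 1: the first branch.* Condition on $F$, the past and the current request. Unused pools are still standard Gaussian. Given $a_j$, failure of mixing is determined by $Y$. By Lemma 4.1, each step thus has conditional law exactly $P(a_j)$, whether or not mixing succeeds.

Use the coordinates $z=H_t^{1/2}(\theta-\mu_t)$, in which $\pi_t$ is standard Gaussian. Lemma 4.2 and the linearity of $e$ in $r$ give
$$Q=\mathcal N(e_T,V_T),\qquad e_T=B^{T-1}e,\qquad V_T=(1-\eta)(I-B^{2T-1}).$$
Since $\|r\|\le R\sqrt K$, our choice of $T$ ensures $\|e_T\|\le\eta$ and $(1-\eta)^2I\preceq V_T\preceq(1-\eta)I$.

*Step 2: exactness.* Maximizing a quadratic function gives
$$\sup\frac{dQ}{d\pi_t}=(\det V_T)^{-1/2}\exp\Big(\tfrac12e_T^\top(I-V_T)^{-1}e_T\Big)\le(1-\eta)^{-d}e^{\eta/2}\le e^{p_0}.$$
Hence $(1-p_0)Q\le\pi_t$. The second branch is well defined, and the mixture of the two branches is $\pi_t$. This proves part 1, subject to the invariant.

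*Step 3: the cost of a request.* A mixing step costs $\mathrm{MM}(K,d,m)+O(K^2m+dm)$, and $K^2\le d$. By Lemma 4.2, with probability at least $1-e^{-K/2}$,
$$\|a_j\|\le11\kappa R\sqrt K/\lambda+2\sqrt{6\kappa K}.$$
By Lemma 4.1, mixing then fails with probability $e^{-\Omega(K)}$ in total. Failures contribute $O(T)$ expected operations.

For the second branch, propose $z\sim\mathcal N(0,I)$ and accept with probability $1-(1-p_0)\frac{dQ}{d\pi_t}(z)$. This takes $1/p_0$ trials on average. The matrix $V_T^{-1}$ is a multiple of the identity plus a matrix of rank at most $K$. After $O(Td^3)$ preparation, each trial therefore costs $O(dK)$. A Cholesky factor can replace $H_t^{1/2}$ here, since it only rotates the coordinates. The expected contribution of this branch is
$$p_0\cdot O(Td^3+dK/p_0)=O(T+dK).$$

*Step 4: recycling.* Suppose a standard Gaussian vector is probed by linear functionals, each chosen from earlier answers and independent randomness. Conditionally on all the probes and answers, its projection onto the orthogonal complement of the probes is still standard Gaussian. This follows by induction on the number of probes.

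Apply this fact to all pools jointly. During the epoch, a pool affects the computation only through $Gw$ and through $Y$, which consists of the first $k$ rows of $\Phi\hat G$. At the end of the epoch, reveal all of $\Phi\hat G$ and $\hat Gw$ as well. Conditionally on everything revealed, the matrices $(I-\Pi)\hat G(I-ww^\top)$ are independent standard Gaussians on the subspaces $\{\Delta:\Phi\Delta=0,\ \Delta w=0\}$.

The columns of $\Phi^\top J_0$ form an orthonormal basis of the range of $\Pi$. So the other two terms in (4) supply a fresh standard Gaussian on the orthogonal complement of that subspace. This restores the invariant.

*Step 5: updating the state.* Process the inserted rows first and then the deleted rows. For the rows $X_s$ of sign $s$, put $W=X_sF$. Compute a Cholesky factorization $DD^\top=I+sWW^\top$, and set
$$\Gamma=\big((D+I)D^\top\big)^{-1},\qquad F\leftarrow F(I-sW^\top\Gamma W). \tag{5}$$
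The matrix being factored is positive definite because the new precision matrix is. Multiplying by $\Gamma^{-1}$ on the left and by $\Gamma^{-\top}$ on the right verifies
$$\Gamma+\Gamma^\top-\Gamma(DD^\top-I)\Gamma^\top=(DD^\top)^{-1}.$$
By the Woodbury identity, $(I-sW^\top\Gamma W)(I-sW^\top\Gamma W)^\top=(I+sW^\top W)^{-1}$. The final factor $F'$ therefore satisfies $F'F'^\top=H_t^{-1}$, and the new mean is $\mu+F'F'^\top X^\top Sr$. These operations cost $O(\mathrm{MM}(d,d,K)+\mathrm{MM}(d,K,d))$.

For each pool, compute
$$Z'=Z+(F'-F)G+F'(G'-G). \tag{6}$$
The matrix $F'-F$ is available in factored form with rank at most $K$. By (4), $G'-G=uw^\top+(XF)^\top\Delta$ for a vector $u$ and a $K\times m$ matrix $\Delta$. Compute $F'(XF)^\top$ once, and compute the $KT$ vectors $F'u$ in one matrix product. The remaining work for a pool consists of $O(1)$ products with dimensions at most $d+K$, $K$ and $m$, in some order.

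Charging this work to the $K$ requests and adding Step 3 gives the amortized cost
$$d^{o(1)}\,T\Big(\frac mK\,d^{\omega(1,a,a)}+d^{\omega(1,1,a)-a}\Big).$$
This proves part 2. The pools have $KTm=O(T\kappa^2R^2d)$ columns in total, which gives the bounds on memory and initialization.

*Step 6: erasure.* Write the initial factor as $H_0^{-1/2}O_0$, with $O_0$ uniformly distributed on the orthogonal group. Part 1 holds for every fixed $O_0$, so $O_0$ is independent of the requests and outputs. Update (5) multiplies $F$ on the left by $I-sFF^\top X_s^\top\Gamma X_s$, which depends only on $FF^\top$ and the requests. At the end of an epoch we thus have $F=H_t^{-1/2}O_tO_0$, where $O_t$ is an orthogonal matrix determined by the requests. Given the requests and outputs, $O_tO_0$ is uniform. Together with Step 4, this proves part 3. ∎

**Proof of Theorem 5.2.** Take $L=\lceil2/\gamma\rceil$, $b=\lfloor d^{1/L}\rfloor$ and $T=\lceil C_L\kappa\log(d\kappa R/\varepsilon)\rceil$, where $C_L$ is a large constant depending on $L$. Starting from $n_0=1$ and $q_0=0$, define
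$$m_\ell=\lceil C\kappa^2R^2(b^{\ell+1}+q_\ell+T)\rceil,\qquad n_{\ell+1}=2Tn_\ell,\qquad q_{\ell+1}=T(n_\ell+1)m_\ell .$$
Let $\Lambda$ denote factors of the form $(\kappa R\log(d/\varepsilon))^{O_L(1)}$. By induction, $n_\ell\le\Lambda$, $q_\ell\le\Lambda b^\ell$ and $m_\ell\le\Lambda b^{\ell+1}$.

*The levels.* Level $\ell\in\{0,\dots,L\}$ is rebuilt whenever $b^\ell$ divides $t$, with higher levels first. It should then contain $n_\ell$ draws from $\pi_t$ and $q_\ell$ centered draws from $\mathcal N(0,H_t^{-1})$, all independent. The output is the single draw at level $0$. Level $L$ is built exactly from $H_t$ and $H_t\mu_t$, which are updated in batches.

For $\ell<L$, let $\mathcal N(\mu,H^{-1})$ be the posterior at the last rebuilding of level $\ell+1$. Fewer than $b^{\ell+1}\le d$ requests have arrived since then. We read level $\ell+1$ without changing it, and use each of its draws at most once per rebuilding.

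To make the centered draws, run $q_\ell$ reflection chains with $r=0$ in parallel for $T$ steps. Each step is one mixing operation with $q=q_\ell$ and $m=m_\ell$.

To make a posterior draw, we must run the chain without knowing $\mu$. Put $\vartheta_j=\mu+\theta_j$ and $\alpha_j=a_j+X\mu$. Then $\alpha_1=y$, and (2) holds with $(\alpha,\vartheta,y)$ in place of $(a,\theta,r)$. For one step, let $c$ be the average of two posterior draws from level $\ell+1$, and let $o=Xc+g/\sqrt2$ with $g$ standard Gaussian. Given $o$,
$$c\sim\mathcal N\big(\mu+H_+^{-1}X^\top(o-X\mu),\ H_+^{-1}/2\big).$$
Mix $m_\ell$ centered draws to obtain $z\sim P(\sqrt2(\alpha_j-o))$. Then $\vartheta_j=c+z/\sqrt2$ satisfies $\vartheta_j-\mu\sim P(a_j)$, as required. The numbers $n_{\ell+1}$ and $q_{\ell+1}$ cover all these steps. If any mixing fails, fill the level with zeros.

*Error.* Suppose first that level $\ell+1$ has exactly its intended law. For the centered chains, $A$ has independent centered Gaussian columns with covariance at most $6\kappa I$. For a posterior chain, $\alpha_j-o=a_j-(o-X\mu)$, and $V^{-1/2}(o-X\mu)\sim\mathcal N(0,I/2)$. By Lemma 4.2 and the Gaussian norm bound, in both cases $\|V^{-1/2}A\|^2\le m_\ell/8$ except with probability $O(e^{-T})$. By Lemma 4.1, each mixing has $\|N\|\le1/2$ except with probability $O(e^{-T})$.

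By (3) and Pinsker's inequality, each chain ends within $O(R\sqrt{\kappa d}\,e^{-T/(3\kappa)})$ of its target in total variation. For large $C_L$, these errors and the failure probabilities sum to at most $\varepsilon/L$. Total variation does not increase under a common randomized map. Hence the error at level $\ell$ exceeds that at level $\ell+1$ by at most $\varepsilon/L$, and the output has error at most $\varepsilon$.

*Cost.* Rebuilding level $\ell<L$ costs $\Lambda d^{1+o(1)}b^{(\ell+1)(\omega-1)}$. Dividing by $b^\ell$ and using $b^{\ell+1}\le d$ gives $\Lambda b\,d^{\omega-1+o(1)}$ per request. Level $L$ costs $\Lambda d^{\omega+o(1)}$ once in $b^L\ge d/2^L$ requests. Since $b\le d^{\gamma/2}$, the bound follows. ∎

**Proof of Proposition 5.3.** Handle the signs of requests by masks. Replace Cholesky factors by symmetric square roots, which also satisfy (1), (4) and (5). Compute inverses and square roots by Newton iteration, using matrix products only. Addresses then do not depend on the data.

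Except with negligible probability, every mixing has $YY^\top\succeq I$ and $\|N\|\le1/2$, and the Gaussian matrix used for $O$ is well conditioned. All matrices to be inverted or factored then have norm and inverse norm $d^{O(1)}$. Each such operation, and each fast matrix product, needs only polylogarithmically many extra bits.

In the second algorithm, an output is separated from the stored sums $H_t$ and $H_t\mu_t$ by at most $LT$ successive mixing steps. Each amplifies errors by $d^{O(1)}$, so $T\operatorname{polylog}d$ bits suffice.

In the first algorithm, we must prevent amplification across epochs. Set $\lambda=1$, omit the second branch, and stop if mixing fails. Increase the constant in $T$ so that the errors in (3), summed over the stream, are $o(\varepsilon)$. Choose inverse polynomials $\delta\ll\delta'$. Compute to accuracy $\delta$, and round every $Y$ and every $\theta_j$ to an independently shifted grid of mesh $\delta'$ before using it. Below, the factors $d^{O(1)}$ do not depend on $\delta$ or $\delta'$.

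Each epoch changes the computed $(FF^\top)^{-1}$ and $(FF^\top)^{-1}\mu$ by the correct increments, up to $d^{O(1)}\delta$. These errors add, so the represented posterior stays within $d^{O(1)}\delta$ of the true one.

Now consider a hybrid process that uses the computed $F$ and $\mu$ but keeps exact Gaussian pools with $Z=FG$. It makes the same roundings and obtains $w$ from the rounded values by the machine's routine. It then normalizes $w$ and applies (4) exactly. Its $w$ depends only on $Y$, earlier information and fresh randomness. Hence Step 4 above and the proof of Lemma 4.1 apply, with $a_j$ replaced by $Yw=a_j+O(d^{O(1)}\delta')$. Since $\|B\|\le1$, these perturbations add along the chain. The hybrid's outputs are thus within $d^{O(1)}\delta'$ of those of exact reflection chains driven by fresh noise.

Finally, compare the machine with the hybrid for as long as their roundings agree. In (4), the old error in $\hat G$ is multiplied by orthogonal projectors, so it grows by at most $d^{O(1)}\delta$ per epoch. Formula (6) preserves the machine's discrepancy $Z-FG$ up to the same amount. All discrepancies therefore remain $d^{O(1)}\delta$. Each rounding then disagrees with probability at most $d^{O(1)}\delta/\delta'$. Choose $\delta'$ and then $\delta$ small enough, and take a union bound. ∎

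## C Proofs in Section 6

**Proof of Theorem 6.1.** Let $\mu_0=0$, and draw $H_0$ from a density on the symmetric matrices with $3I\prec H_0\prec4I$. Delete records $(x_t,1)$, where the $x_t$ are independent of $H_0$ and of each other, and uniform in the ball of radius $1/n$. Then $H_t\succeq2I$ and $\|\mu_t\|\le1/2$, so Assumption 4.1 holds. Since $H_n\succ I$, the posterior $\pi_0$ arises from the standard Gaussian prior and a data set containing these records. The update equations give
$$H_{t-1}^{-1}x_t=\frac{\mu_t-\mu_{t-1}}{x_t^\top\mu_t-1}. \tag{7}$$

Fix $t$, and condition on $H_0$, the earlier requests and all of the algorithm's random numbers. The memory is now fixed, and $x_t$ is still uniform. Suppose that, with positive probability, $\mu_t$ is produced in $\tau<(d^2-d)/4$ operations, counting the writing of outputs.

There are countably many execution paths. Each is a straight-line program $\Psi(x_t,c)$, analytic on an open domain, where $c\in\mathbb R^{2\tau}$ lists the stored numbers, constants and random numbers that it reads. Some path is correct on a set of $x_t$ of positive measure. By analyticity, its formula is correct on an open set, which contains a basis of vectors with rational coordinates.

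Evaluating (7) on this basis expresses $H_{t-1}^{-1}$ as one of countably many smooth functions of $(c,\mu_{t-1})\in\mathbb R^{2\tau+d}$. Since $2\tau+d<d(d+1)/2$, the symmetric matrices of this form are a null set. But $H_{t-1}$ has a density, so the supposition holds with probability zero. ∎

For Theorem 6.2 we need a communication bound.

**Lemma C.1.** *Alice holds a uniform $M\in\{\pm1\}^{p\times p}$ and Bob holds an independent uniform $v\in\{\pm1\}^p$. Suppose that, in a protocol with public randomness, Alice sends at most $p^2/100$ bits and Bob sends at most $p/100$ bits. Then Bob's output $f$ satisfies $\mathbb E\|f-Mv\|^2\ge p^2/110$.*

*Proof.* Let $\xi$ be a uniform sign vector, $g$ a standard Gaussian vector, and $\Pi$ an orthogonal projector of rank $r$. The bound $\mathbb Ee^{u^\top\xi}\le e^{\|u\|^2/2}$ gives
$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{g^\top\Pi\xi/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}=2^{r/2}.$$
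Apply the variational formula for KL divergence to these two bounds. Any law on sign vectors with divergence $D$ from the uniform law satisfies
$$\mathbb E\|\Pi\xi\|^2\le4D+1.4\,r,\qquad\|\mathbb E\xi\|^2\le2D. \tag{8}$$

Condition on the transcript and the public randomness. Then $M$ and $v$ remain independent. Let $D_M$ and $D_v$ be the divergences of their conditional laws from uniform. The mean of $D_M$ is the information that the transcript carries about $M$, which is at most the number of bits Alice sends. The same holds for Bob. Thus $\mathbb ED_M\le p^2/100$ and $\mathbb ED_v\le p/100$.

Under this conditioning, let $\bar M=\mathbb EM$. Let $\Pi$, of rank $r$, project onto the eigenvectors of $\mathbb Evv^\top$ with eigenvalue at least $1/50$. By (8), $p\le p/50+4D_v+1.4r$, so $1.4(p-r)\le0.42p+4D_v$. Applying (8) to $M$ gives
$$\mathbb E\|M(I-\Pi)\|_F^2\le4D_M+0.42p^2+4pD_v,\qquad\|\bar M\|_F^2\le2D_M .$$
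Since $f$ is now a function of $v$,
$$\mathbb E\|f-Mv\|^2\ge\mathbb E\|(M-\bar M)v\|^2\ge\tfrac1{50}\mathbb E\|(M-\bar M)\Pi\|_F^2\ge\tfrac1{50}\big(0.58p^2-6D_M-4pD_v\big).$$
Averaging over transcripts gives at least $0.48p^2/50>p^2/110$. ∎

**Proof of Theorem 6.2.** We may assume $d=2p$. Let $M$ be a uniform sign matrix. For an absolute constant $C_0$, we have $\|M\|\le C_0\sqrt p$ except with probability $e^{-\Omega(p)}$ [20, Section 4.4]. In the exceptional case, use the zero matrix in place of $M$. Set $\mu_0=0$ and
$$H_0^{-1}=\frac1{10}\left(I+\frac1{2C_0\sqrt p}\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}\right).$$

Fix a sign $s$ and an integer $k\ge1$. For each window, draw a new uniform sign vector $v$ and put $x=(0,v)/\sqrt{kp}$. The window consists of $k$ requests $(x,1,s)$, then $k$ requests with the zero record, then $k$ requests $(x,1,-s)$. It returns the posterior to $\pi_0$. The proof works for either sign. With $s=1$, every deletion undoes an insertion. With $s=-1$, the hard part of the window consists of deletions.

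All precision matrices have their eigenvalues in $[17/3,21]$, and all residuals are at most $2$ in absolute value. The at most $\sqrt d+1$ vectors $v/\sqrt p$ met within one horizon form a matrix of norm at most $2$, except with probability $e^{-\Omega(p)}$ [20, Section 4.6]. This gives the stated regularity.

After the first $k$ requests of a window, the mean is $skH_0^{-1}x/(1+s/10)$. Its first $p$ coordinates equal
$$c_1\sqrt k\,Mv/p,$$
where $c_1$ is a known constant with $|c_1|\ge1/(22C_0)$.

Give $M$ to Alice and the current $v$ to Bob, and make the earlier windows and the algorithm's coins public. Alice can construct the memory at the start of the window. By light addressing, they can simulate the window with Bob sending $o(p)$ bits.

For part 1, take $k=1$. The target's variances are at most $1$, so a KL certificate of $\varepsilon_0$ bounds the squared error of the mean by $2\varepsilon_0$. Rescaling its first block gives an estimate of $Mv$ with squared error at most $2\varepsilon_0p^2/c_1^2$. This is below $p^2/500$ for small $\varepsilon_0$.

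For part 2, take $k=\lceil C\sqrt p\rceil$. Bob averages the first blocks of the $k$ outputs at the zero records, and rescales. Outside an event of probability $o(1)$, these outputs are within $1/d$ of independent draws with the above mean and covariance at most $I$. The contribution to the mean squared error from outside that event is at most
$$\frac{2p^2}{c_1^2k}\Big(\frac pk+\frac1{d^2}\Big),$$
which is below $p^2/500$ for large $C$.

In both parts, Bob projects his estimate onto the ball of radius $C_0p$. This ball contains $Mv$ unless $M$ is exceptional, so all the exceptional events contribute $o(p^2)$ to the mean squared error.

Suppose the algorithm reads at most $c_2p^2$ bits in expectation during the window. Stop the protocol once Alice has sent $p^2/100$ bits. By Markov's inequality, this adds at most $400c_2C_0^2p^2$ to the error. For a small constant $c_2$, the total error is below $p^2/110$, which contradicts Lemma C.1. Every window therefore reads $\Omega(d^2)$ bits in expectation. Dividing by its length $3k$ proves both parts. ∎
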